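# ON THE ACQUISITION OF PHONOTACTICS WITH NARROW CONSTRAINT SETS: UNDECIDABLE IN PARALLEL OPTIMALITY THEORY, LINEAR TIME IN HARMONIC SERIALISM

Claude

*Autonomous unpublished manuscript*

**Abstract** — The problem of the acquisition of phonotactics asks for a ranking whose language contains some given words and is minimal with respect to inclusion. Magri (2011) asks which assumptions on the graph of feature interactions make it tractable. This paper studies that question for total binary features, one IDENT constraint per feature, markedness constraints on at most two features in the same or adjacent segments, and candidates obtained by changing feature values. A family of constraint sets is *narrow* if it bounds the degree and treewidth of the graph and the number of constraints that span two segments. In Harmonic Serialism, the problem is solvable in linear time on every narrow family. In parallel Optimality Theory, with words of unbounded length, there is a narrow family on which it is undecidable and admits no computable strictness measure. It is solvable, however, whenever some solution has a regular language. For single segments, the parallel problem is NP-hard on a narrow family, and it takes linear time on narrow families whose chains of implications have bounded length.

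## 1. INTRODUCTION

Children hear only licit words, yet they come to know which unheard words are illicit. The standard explanation is that learners prefer restrictive grammars (Berwick 1985; Hayes 2004; Prince and Tesar 2004). Within Optimality Theory (OT; Prince and Smolensky 2004), this leads to the *Restrictiveness problem* (1).

(1) *Given:* a constraint set and a finite set D of words;
  *Find:* a ranking such that:
  a) it is *consistent*: its language contains D;
  b) no consistent ranking has a strictly smaller language with respect to inclusion.

Magri (2011, 2013) argues that this problem is intractable when candidates and constraints are arbitrary tables. He concludes that one should look for phonologically plausible assumptions that make it tractable. He sketches a framework for that search, in which segments are bundles of features and each markedness constraint mentions at most two of them. The interactions then form a *markedness graph*. He asks what must be assumed about this graph, and what must be assumed about the patterns that the constraints punish.

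This paper settles the first question for the usual assumptions on graphs, bounded degree and bounded treewidth, and gives a sufficient condition for the second. The outcome depends on how candidates are generated. In *parallel OT*, a candidate may change any number of feature values. In *Harmonic Serialism* (HS; Prince and Smolensky 2004; McCarthy 2010), values change one at a time. The results for narrow constraint sets are summarized in (2).

(2)

| | Harmonic Serialism | Parallel OT |
|---|---|---|
| Single segments | linear time | NP-hard; linear time if chains of implications are bounded |
| Words of any length | linear time | undecidable; solvable if some solution has a regular language |

The closest earlier results are of three kinds.

- **Hardness of ranking.** Eisner (2000) and Magri (2011, 2013) prove hardness of decidable ranking problems, using constraints tailored to the instance. Magri's reduction goes through the cardinality of the language. A language can be minimal for inclusion without having least cardinality, so I work with inclusion directly.
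- **Hardness of generation.** Hao (2024) and Lamont (2023) concern the computation of outputs. Here every word has finitely many candidates, so outputs are always computable.
- **The power of counting.** Counting violations takes OT beyond finite-state power (Frank and Satta 1998; Lamont 2021), as in the *majority rule* effect (Lombardi 1999; Baković 2000). Comparing weighted automata is undecidable (Krob 1994), which can be shown by simulating counter machines (Almagor, Boker and Kupferman 2011). I borrow both ideas. The new difficulty is that a learner may choose any ranking, including one that disables the simulation.

Section 2 defines the framework and proves the two linear-time results. Section 3 states the undecidability result, which is the main result of the paper, together with the remaining entries of (2). Section 4 discusses the implications. The proofs for Section 3 are in the Appendix.

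## 2. THE PROBLEM IS EASY WHEN REPAIRS ARE LOCAL

Fix a finite set of features. A *segment* assigns 0 ("off") or 1 ("on") to each feature. A *word* is a nonempty string of segments, and a *token* is a feature at a position. A constraint set contains a faithfulness constraint F_φ = IDENT(φ) for every feature φ, violated once for each token of φ that is changed. It also contains any set of markedness constraints of the kinds in (3), without duplicates.

(3) a. *Unary:* punishes one value of one feature.
  b. *Internal:* punishes some pairs of values of two features in the same segment.
  c. *Sequential:* punishes some pairs of values of φ at position i−1 and ψ at position i, where φ = ψ is allowed.

A markedness constraint assigns one violation for each position at which a punished pattern occurs. This is Magri's sketch with total features and without deletion or epenthesis, extended from two segments to words of any length.

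Let y and z be words of the same length, viewed as candidates for the input y. The *row* of the pair (y, z) records for each constraint whether it prefers y, prefers z, or does not distinguish them. Under a ranking R, z *beats* y if the highest constraint that distinguishes them prefers z. That constraint is necessarily a markedness constraint.

The parallel language L(R) is the set of words that no word beats. This is also the set of outputs of the grammar. Indeed, an unbeaten word is its own output. Conversely, suppose z beats y at the constraint M. Then z and y agree on every feature whose IDENT constraint is above M, so z is better than y for every input, and y is never an output.

Let L_r(R) be the set of words not beaten by any word that differs from them in at most r tokens. An HS derivation stops exactly when no single change improves the current word. Hence L_1(R) is the HS language.

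Consider for example the ranking (4), where the first constraint is sequential and the third is internal.

(4) AGREE(round) ≫ IDENT(back) ≫ AGREE(back, round) ≫ IDENT(round)

In parallel OT, a string of round vowels is licit only if at least half of them are back, since otherwise unrounding all of them is an improvement. In HS, every string of two or more round vowels is licit, since unrounding just one violates the top constraint.

Problem (1) can be posed for either kind of language. Its *inventory version* considers only words of length one. The size of an instance is the length of the description of the constraints and the data. Candidates are not listed. A solution always exists, since ranking all IDENT constraints on top is consistent.

The markedness graph joins two distinct features when some constraint mentions both. A constraint set is *k-narrow* if it satisfies (5).

(5) a. The markedness graph has maximum degree at most k.
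  b. The markedness graph has treewidth at most k.
  c. There are at most k sequential constraints.

Condition (5b) means that the features can be placed in *bags* of size at most k+1, arranged in a tree, so that every edge lies in a bag and the bags containing any one feature form a subtree. Nothing in (5) bounds the number of features.

**Claim 1.** *For every fixed k, the Restrictiveness problem in HS is solvable in linear time on k-narrow constraint sets, both for words of any length and for inventories.*

The same holds for inventories in parallel OT, under an assumption on the punished patterns. An internal constraint that punishes φ = α together with ψ = β yields two implications: from φ = α to ψ = 1−β, and from ψ = β to φ = 1−α. A constraint set is *k-shallow* if every simple directed path of such implications has at most k steps.

**Claim 2.** *For every fixed k, the inventory version of the Restrictiveness problem in parallel OT is solvable in linear time on constraint sets that are both k-narrow and k-shallow.*

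The rest of this section proves both claims. Fix k and r, and let "bounded" mean bounded by a function of k and r.

Call two tokens adjacent if some markedness constraint inspects them together. A *move* is a connected set of at most r tokens. The change in violations caused by flipping a set of tokens is the sum of the changes caused by flipping its connected components. If the sum is an improvement, so is one of its terms. Hence y ∈ L_r(R) exactly when no move produces a word that beats y.

**Lemma 1.** *There is a bounded ℓ such that, for any two rankings of a k-narrow constraint set, if L_r(R′) is not contained in L_r(R), then their difference contains a word of length at most ℓ.*

*Proof.* Call a feature a *port* if a sequential constraint mentions it. Let Π be the set of features within distance r of a port. Its size is bounded.

A move with no token of a port lies in one segment, and its row depends on that segment alone. The row of any other move depends only on the values of Π at r+2 consecutive positions, and on where the edges of the word fall among them.

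Thus L_r(R) is accepted by a deterministic automaton that remembers whether it has found an improving move, together with the values of Π in the last r+1 segments (or in all segments read, if fewer). Its alphabet is large, but its number of states is bounded. The product automaton for L_r(R′) ∖ L_r(R) also has boundedly many states. If it accepts any word, it accepts one of bounded length. □

I use the following form of Courcelle's theorem (Courcelle 1990; Arnborg, Lagergren and Seese 1991; Bodlaender 1996; Flum, Frick and Grohe 2002). Monadic second-order formulas may quantify over elements and over sets of elements.

(6) Fix a number w and a monadic second-order formula Ψ(O) with a free set variable. There is a linear-time algorithm that, given a relational structure of treewidth at most w, finds a set satisfying Ψ if one exists.

**Lemma 2.** *The Restrictiveness problem for the languages L_r is solvable in linear time on k-narrow constraint sets, and so is its inventory version.*

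*Proof.* Call two constraints *near* if they mention features at distance less than r. The constraints affected by a move are pairwise near. Hence L_r(R) depends only on how R orients the near pairs. An orientation of these pairs comes from a ranking exactly when it is acyclic.

List the distinct rows produced by moves on the words of D. This takes linear time, since each token lies in boundedly many moves and each feature is involved in boundedly many possible rows.

Build a structure whose elements are the features, the constraints, the ordered pairs of near constraints, and the listed rows. Label each constraint with its kind and its punished patterns, and link it to its first and second feature. Link each ordered pair to its first and second member. Link each row to the constraints that prefer the datum and, by another relation, to those that prefer its competitor.

This structure has bounded treewidth. Start from a tree decomposition of the markedness graph. Add each constraint to every bag containing a feature within distance r of the features it mentions. These bags form a subtree, and all bags stay bounded in size. Near constraints now share a bag, so any set of pairwise near constraints lies in a common bag. Each pair and each row can therefore be given a new leaf bag.

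Let Good(O) say that O orients the near pairs acyclically and satisfies every listed row. This is expressible. Acyclicity says that every nonempty set of constraints has a member not dominated within the set. A row is satisfied if some constraint preferring the datum dominates all those preferring its competitor.

A word of length m ≤ ℓ is given by m sets of features. Its membership in the language of O is a first-order condition, because a move has at most r tokens and the preference of a constraint depends on its label and on at most 2m tokens. By Lemma 1, there is thus a formula Sub(O′, O) saying that the language of O′ is contained in that of O. Apply (6) to (7), and extend the resulting orientation to a ranking by topological sorting.

(7) Good(O) ∧ ∀O′ [ (Good(O′) ∧ Sub(O′, O)) → Sub(O, O′) ]

For inventories, use only m = 1. □

Claim 1 is the case r = 1. For Claim 2, it suffices to show that L(R) and L_r(R) contain the same segments, for some r that depends only on k.

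Suppose the segment z beats the segment y at M. Let Δ be the set of features on which they differ. Let Δ′ be the smallest subset of Δ with two properties:

- It contains the features of Δ mentioned by M.
- It contains ψ ∈ Δ whenever it contains some φ with an implication from φ = z(φ) to ψ = z(ψ).

By shallowness, Δ′ lies within distance k of the features of M. By (5a), its size is bounded in terms of k.

Let z′ be y flipped on Δ′. It satisfies M and all IDENT constraints above M. Consider a markedness constraint above M. If z′ agrees with y or with z on its features, then z′ ties with y on it. Otherwise it mentions some φ ∈ Δ′ and some ψ ∈ Δ ∖ Δ′. It cannot punish the pair z(φ), y(ψ), for then ψ would be in Δ′. Thus z′ is no worse than y above M and is better at M, so it beats y. This proves Claim 2.

## 3. THE PROBLEM IS UNSOLVABLE WHEN REPAIRS ARE GLOBAL

Prince and Tesar (2004) propose to compare rankings by a numerical score rather than by their languages. In Magri's formulation, a *strictness measure* is a function μ that satisfies (8).

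(8) L(R′) ⊊ L(R) ⟹ μ(R′) < μ(R)

I take μ to have rational values, and I allow it to depend on the constraint set. The main result says that in parallel OT neither this strategy nor any other succeeds, even on constraint sets to which Claim 1 applies.

**Claim 3.** *There is a k for which the following hold in parallel OT, with words of unbounded length.*

*(a) No algorithm solves the Restrictiveness problem on all k-narrow constraint sets. This remains true if one consistent language is promised to be contained in all the others, and the algorithm may ask whether words of its choice belong to that language.*

*(b) There is no computable strictness measure on k-narrow constraint sets.*

Here is an outline of the proof, which is given in subsection 5.2. Majority effects like the one in (4) can check that a word encodes a run of a counter machine. The input n of the machine is encoded by a strip of features whose length grows with n. Only boundedly many constraints connect adjacent segments, but the *rank* at which a segment first affects them can carry an arbitrarily large number.

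On top of this, I build two rankings R_0 and R_1. Their languages coincide if the machine runs forever. If it halts with output j, then R_j has the strictly smaller language. Finally, I construct data, without knowing whether the machine halts, such that every consistent language contains one of these two. A restrictive learner must therefore predict the output of the machine.

Restricting attention to single segments makes the problem finite, but does not make it tractable.

**Claim 4.** *There is a k such that the inventory version of the Restrictiveness problem in parallel OT is NP-hard on k-narrow constraint sets. It is also NP-hard on 1-shallow constraint sets. Hence neither narrowness nor shallowness can be dropped from Claim 2, unless P = NP.*

In the first half of this claim, the constraint set depends only on the size of the instance being encoded. The instance itself is carried by the data. The proof is in subsection 5.3.

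The last claim locates the source of undecidability in languages that are not finite-state. It needs no assumption on the markedness graph, and it is proved in subsection 5.4.

**Claim 5.** *There is an algorithm for the Restrictiveness problem in parallel OT that never returns a wrong answer, and that halts whenever some solution has a regular language.*

## 4. CONCLUSIONS AND FUTURE DIRECTIONS

Magri suggests that phonotactic learning is hard because typologies are unrestricted, rather than because of the grammatical framework. The results above show that the framework does matter once the typologies are restricted. On one and the same family of constraint sets, the problem takes linear time in HS and has no algorithm in parallel OT. They also add an argument against majority rule effects. These are usually rejected because they are unattested, and Claims 3 and 5 show that non-regular languages of this kind can make restrictive ranking impossible.

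Two limits of the results should be noted. First, Claim 3 concerns algorithms that receive the constraint set as input and must halt. Any single constraint set has finitely many languages, so identification in the limit is not at stake. Second, the constants obtained from (6) are very large, so Claims 1 and 2 establish tractability without providing a practical learner.

Several questions remain open. I have not tried to minimize k in Claims 3 and 4, and the case of acyclic markedness graphs is not settled. Nor have I shown that each condition in (5) is necessary for Claim 1. Finally, deletion and epenthesis create new adjacencies between segments, and would need separate treatment.

## 5. APPENDIX

### 5.1. Preliminaries

All languages in this Appendix are parallel languages. Some markedness constraints will be called *hard*, meaning that the intended words satisfy them. The learner may rank them like any others. An implication such as u → v denotes the constraint \*[u=1, v=0].

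**The sieve.** Fix a word length and start with all words of that length, in a single block. Scan the ranking from the top, as in (9).

(9) a. At F_φ, split each block according to the string of values of φ.
  b. At a markedness constraint, keep in each block only the words with fewest violations.

**Lemma 3.** *At each stage of (9), a word survives exactly when nothing beats it on the constraints scanned so far. Its block then consists of the words that tie with it on those constraints. In particular, the final survivors are the words of L(R) of that length.*

*Proof.* Use induction on the stage. An IDENT constraint beats no further word, and it restricts ties to words that agree on its feature. A markedness constraint newly beats y exactly when some word still tied with y has fewer violations. □

No block ever becomes empty, so every block contains a licit word. Two survivors share a block exactly when they agree on the features whose IDENT constraints have been scanned.

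**Polls.** A *chain* is a sequence of features z_1, …, z_N, with hard internal constraints requiring neighbors to agree. A *poll* is either a single chain, or an *outgoing* and an *incoming* chain. In the second case, one hard sequential constraint requires the first outgoing feature at position i−1 to agree with the first incoming feature at position i. The hard constraints thus partition the tokens of a poll into groups that must share a value.

A *vote* by a feature x for the value α is a constraint \*[x=1, z_m=1−α]. It is *active* where x = 1. A *default vote* is a unary constraint \*[z_m=1−α], and is always active. Each vote is assigned a *time*.

Rank the hard constraints first, then the IDENT constraints of the voters, then the votes in order of time, breaking ties arbitrarily. Rank the IDENT constraints of the chains last. Once the voters are fixed, the groups vary independently, and each vote applies at most once to each group. So the sieve gives every group the value of its earliest active vote.

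**Anchors.** A *system* is a constraint set with a designated ranking. Let K be its language. An *anchor* is a finite subset of K such that every ranking whose language contains that subset also has all of K in its language.

Every system has an anchor. There are finitely many rows, and it suffices to choose a finite set of words y ∈ K whose pairs (y, z) produce all the rows that words of K produce.

**Lemma 4.** *Given a row and a finite automaton for a set of pairs of equally long words, one can decide whether some pair in the set has that row. Consequently, an anchor can be computed from a finite automaton for K.*

*Proof.* Read a pair as a string of pairs of segments. Each difference in violations is a linear function of the numbers of occurrences of letters and two-letter factors in that string. Recode the string so that each letter also records its predecessor. The recoded set is still regular.

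By Parikh's (1966) theorem, the vectors of letter counts of a regular language form an effectively computable finite union of linear sets. Whether such a set meets given linear sign conditions is an integer programming question, and so is decidable.

For the consequence, apply this to the pairs (y, z) with y ∈ K. For each row that occurs, find a witness by search. □

Suppose a constraint set is a union of components on disjoint features. Under any ranking, a word is licit exactly when each of its component parts is licit under the restricted ranking. An anchor for the union is therefore obtained by padding each word of each component's anchor with licit words of the other components.

### 5.2. Proof of Claim 3

Let B be a system with language K, called the *base*. A *literal* states that a base feature has a given value in the current segment, or in the previous segment. Literals of the second kind count as true at position 1. A *test* χ is a conjunction of clauses, each a disjunction of literals.

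Let o_0 and o_1 be base features that no markedness constraint of B mentions. Say that *outcome j is reachable* if some word of K has a position i such that o_j = 1 at i and χ holds at positions 1, …, i.

**Lemma 5.** *Suppose that each literal of χ is true somewhere in some word of K. From B, χ and an anchor for B, one can compute an extended constraint set, a finite set D, and two rankings R_0, R_1 with languages L_0, L_1, such that:*

*(i) D ⊆ L_0 ∩ L_1.*

*(ii) L_{1−j} ⊆ L_j if and only if outcome j is not reachable.*

*(iii) From any ranking R consistent with D, one can read off a j with L_j ⊆ L(R).*

*The added features and constraints depend only on χ, o_0 and o_1.*

*Proof.* Add features of two kinds. The *probes* are s, t, c, e_0, e_1, and one feature q_λ for each literal λ of χ. The *gates* are listed in (10), each with its *suppressors*. Here j ranges over 0 and 1.

(10)

| Gate | Suppressors |
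|---|---|
| w_γ, for each clause γ | s, and q_λ for each λ in γ |
| p_j | t, e_j |
| a_j | s, p_j, a_{1−j} |

For each gate v, add the constraint M_v = \*[v=0]. For each suppressor u of v, add the hard internal constraint H_{uv} = \*[u=1, v=1]. The pair a_0, a_1 gets a single such constraint. Add also the hard constraints (11).

(11) a. q_λ → λ.
  b. c → (w_γ = 0), for each clause γ.
  c. If c is on at position i > 1, then c is on at position i−1.
  d. If s is on at position i−1, then s is on at position i.
  e. e_j → c and e_j → o_j.

Call a gate token *idle* if it is off and all its suppressors are off in that segment. Call a word *sound* if its base part is in K, it satisfies the new hard constraints, and no token of any w_γ or p_j is idle. Let R_j be the ranking (12), with arbitrary order inside braces.

(12) {new hard constraints} ≫ (ranking of B) ≫ {F_s, F_t, all F_{q_λ}} ≫ {all M_{w_γ}} ≫ {F_c, F_{e_0}, F_{e_1}} ≫ {M_{p_0}, M_{p_1}} ≫ F_{a_{1−j}} ≫ M_{a_j} ≫ {the rest}

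Apply the sieve. Every base word extends to a word satisfying the new hard constraints, by turning all new features off. So the ranking of B leaves one block for each word of K.

When M_{w_γ} is reached, its suppressors are fixed, while c, e_0 and e_1 can still be off. Hence it turns w_γ on wherever no suppressor is on. The same holds for M_{p_0} and M_{p_1}, since a_0 and a_1 can still be off, and then for M_{a_j}. At that point every block is a singleton. This gives (13).

(13) L_j is the set of sound words with no idle token of a_j.

*Proof of (ii).* Let a word of L_{1−j} have an idle token of a_j at position i. Then s, p_j, a_0 and a_1 are off at i. Since a_{1−j} is not idle, p_{1−j} is on, and so t is off. Since p_j is not idle, e_j is on.

By (11), o_j is on at i, while c is on and s is off at all positions up to i. At those positions every w_γ is off, so some q_λ with λ in γ is on, so γ is true. Thus outcome j is reachable.

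Conversely, take a word of K that reaches outcome j at position i. Turn each q_λ on exactly where λ is true, c on exactly up to i, and e_j on only at i. Leave the other probes, a_0 and a_1 off. Turn the other gates on wherever no suppressor is on. This word is sound. It has p_{1−j} on throughout, and a_j is idle at i. So it lies in L_{1−j} ∖ L_j.

*The data, and proof of (i).* I specify a word by its base part and by the tokens of probes and of a_0, a_1 that are on. The remaining gates are on exactly where no suppressor is on.

First, put in D each word of the anchor, with no probes on and with a_0 and a_1 off. Second, for each gate v and each suppressor u, put in D the word given by (14). Base parts are taken from K and are found by search. Except in the first line, the word has a single segment.

(14)

| v | u | Tokens that are on |
|---|---|---|
| w_γ | q_λ | one token of q_λ, at a position where λ is true |
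| w_γ | s | s |
| p_j | t | s, t |
| p_j | e_j | s, c, e_j (with o_j = 1 in the base) |
| a_j | s | s, t |
| a_j | p_j | none |
| a_j | a_{1−j} | t, a_{1−j} |

All these words are sound and have no idle tokens, which proves (i).

*Proof of (iii).* Let R be consistent with D. In a word with no probes on, changing the base part affects no new constraint. So the restriction of R to the base accepts the anchor, and hence accepts all of K.

Next consider the word for v and u in (14). At the relevant position v is off, and u is the only feature that is on and is barred from occurring with v. Turning v on gives a competitor preferred by M_v and dispreferred only by F_v and H_{uv}. Turning v on and u off violates no hard constraint. This second competitor is preferred by M_v and dispreferred only by F_v, F_u and, if u is a gate, M_u. Neither competitor may beat the datum, which gives (15).

(15) If M_v ≫ F_v, then for every suppressor u of v:
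  a. H_{uv} ≫ M_v;
  b. either F_u ≫ M_v, or u is a gate and M_u ≫ M_v.

If both M_{a_0} ≫ F_{a_0} and M_{a_1} ≫ F_{a_1}, then (15b) places each of M_{a_0} and M_{a_1} above the other. So we can read off a j with F_{a_{1−j}} ≫ M_{a_{1−j}}. I show that L_j ⊆ L(R).

Suppose that z beats some y ∈ L_j at the constraint M. It is not a base constraint, because the restriction of R accepts K. It is not a new hard constraint, because y satisfies those. So it is the constraint of a gate, and z turns on some token of that gate which is off in y.

Among all gates with a token that is off in y and on in z, let v be the one with M_v ranked highest. Then M_v is at least as high as M, so no constraint above M_v distinguishes y and z.

Since F_v distinguishes them, M_v ≫ F_v. Hence v ≠ a_{1−j}, and by (13) the token in question has a suppressor u that is on in y. By (15a), z satisfies H_{uv}, so that token of u is off in z. Thus F_u distinguishes y and z, and (15b) implies that u is a gate with M_u ≫ M_v.

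By the choice of v, no token of u is off in y and on in z. So z has strictly more violations of M_u than y. This contradicts the fact that nothing above M_v distinguishes them. □

Now fix a partial computable function f with values in {0, 1} that has no total computable extension. For instance, let f(n) be 1 if the nth program returns 0 on input n, and 0 if it returns anything else.

By Minsky (1967), f is computed by a deterministic counter machine. Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. The machine starts with n in its first counter and zero in the others. We may assume that it empties all counters before halting in a state that indicates f(n).

**Lemma 6.** *There is a fixed test χ such that, for each n ≥ 1, one can compute a system B_n and an anchor that satisfy the hypotheses of Lemma 5, and in which outcome j is reachable exactly when f(n) = j. The extended constraint sets of Lemma 5 are all k-narrow for a single k.*

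*Proof.* Let N = 2n+2. The system B_n is a union of components of four kinds, on disjoint features.

*The edge marker.* This has one feature, *first*. A hard sequential constraint bans *first* = 1 after any segment. It is ranked above \*[*first*=0], which is ranked above IDENT. In licit words, *first* is on exactly at position 1.

*The balances.* There are two of these for each counter. Each has the features *mark*, *load* and h. Two hard constraints require h to be off in a marked segment and on in the segment after it. The ranking is (16).

(16) {hard} ≫ F_mark ≫ F_load ≫ \*[h=0][h=1] ≫ AGREE(*load*, h) ≫ F_h

The hard constraints exclude adjacent marks and allow every other choice of marks and loads. Cut the word after each mark. A rise of h from 0 to 1 is unavoidable at each cut and avoidable everywhere else. So the sieve keeps the words in which h never rises within a piece. It then minimizes disagreement with *load* in each piece separately.

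Consider consecutive marks at positions p < p′. Let ω be the string of loads at the *interior* positions p+2, …, p′−1. Let H(m) be the number of zeros minus the number of ones among the first m letters of ω.

On the interior, h consists of m ones followed by zeros, for some m. The number of disagreements there is H(m) plus the number of ones in ω. So the licit choices of m are those that minimize H. This gives (17).

(17) Both constant values of h on the interior are licit if and only if H is never negative and H(|ω|) = 0.

*The ruler.* This has voter features x_1, …, x_{N−1} and three polls with chains of length N. Treat x_N as the constant 1, so that its votes are default votes. Let ν_i be the least m such that x_m is on at position i. Each x_m votes on the mth feature of each chain, as in (18).

(18)

| Poll | Votes of x_m | Value is 1 exactly when |
|---|---|---|
| *up* | incoming: for 0 at time m; outgoing: for 1 at time m + 1/2 | ν_{i−1} < ν_i |
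| *near* | incoming: for 1 at time m; outgoing: for 0 at time m + 3/2 | ν_i ≤ ν_{i−1} + 1 |
| *end* (one chain) | at time m: for 0 if m < N, for 1 if m = N | ν_i = N |

For *up* and *near*, the last column gives the value of the incoming chain at a position i > 1. I use the names of the polls for the first features of these chains and of the *end* chain.

Suppose x_1 is on at position 1, and *up* and *near* are on at positions 2, …, i. Then ν_i = i, so *end* is on at i exactly when i = N. These conditions hold up to position N if we choose ν_i = min(i, N).

*The state features.* Let each consecutive pair of segments encode one *step*. In both balances of a counter, the step is written as in (19), and there are no other marks.

(19) increment: loads 00
  decrement: loads 11
  counter untouched: loads 01
  counter found to be zero: a mark on the first segment of the pair

A fixed deterministic finite automaton reads the features of the balances and the features x_1, *up*, *near* and *end*. It is in state halt_j exactly when the prefix read so far satisfies (20).

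(20) a. The steps are, in order: a zero test of all counters; some increments of the first counter; a path through the machine's instructions from its start to its halting state j; and a zero test of all counters.
  b. The initial increments stop at the first position where *end* is on. The feature x_1 is on at position 1, and *up* and *near* are on from position 2 to that position.
  c. Outside the zero tests of a counter, h is off in its first balance and on in its second.

Add one feature for each state of this automaton, with no markedness constraints. Let o_j be the feature of halt_j.

The test χ says that exactly one state feature is on, and that it is the right one. Where *first* is on, it must be the state reached from the initial state on the current segment. Where there is a previous segment, it must be the state reached from the previous state. Write this last condition with a literal about the previous segment in every clause, so that it is vacuous at position 1. The test does not depend on n. Since N ≥ 4, every feature it mentions takes both values in licit words.

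*Reachability.* Outcome j is reachable exactly when some licit word has a prefix satisfying (20). In such a prefix, (20b) makes the initial increments stop at position 2n+2, so there are exactly n of them.

Between consecutive zero tests of a counter, the value of H after each step is twice the net number of increments. By (20c) and (17), no counter becomes negative and every zero test is truthful. So the prefix encodes the actual run on input n, and f(n) = j.

Conversely, if f(n) = j, then (17) and (18) show that the run can be written as a licit word satisfying (20).

*The anchor.* Only the ruler depends on n. Anchors for the other components are fixed finite sets, which can be built into the reduction. In the ruler, the voters vary freely, and every other token is a known function of the voters in its own and neighboring segments. So we can construct a finite automaton for its language, and Lemma 4 yields an anchor. These anchors combine as in subsection 5.1.

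*Narrowness.* Arrange the features of the ruler in N columns according to their index, with at most six in each. Put all the other features, including those added by Lemma 5, in one more column next to column 1. That column has fixed size. Every constraint stays within a column or joins adjacent columns, so degree and treewidth are bounded. The number of sequential constraints does not depend on n. □

*Proof of Claim 3.* Given n, apply Lemmas 6 and 5. If f(n) is undefined, then L_0 = L_1. If f(n) = j, then L_j ⊊ L_{1−j}.

In either case, L_0 ∩ L_1 is a consistent language, and by Lemma 5(iii) it is contained in every consistent language. So the promise in (a) holds. Membership questions about this language can be answered by evaluating R_0 and R_1.

Suppose an algorithm returns a solution R, so that L(R) = L_0 ∩ L_1. Read off j′ with L_{j′} ⊆ L(R). If f(n) = j, then L(R) = L_j does not contain L_{1−j}, so j′ = j. The map from n to j′ thus yields a total computable extension of f, which is impossible. This proves (a).

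If μ were a computable strictness measure, choosing a j that minimizes μ(R_j) would give such an extension as well. This proves (b). □

### 5.3. Proof of Claim 4

The reduction is from problem (21), which is NP-complete (Schaefer 1978; Garey and Johnson 1979, problem LO4).

(21) *Given:* three-element subsets c_1, …, c_N of {1, …, N};
  *Output:* "yes" iff some set T meets each c_j in exactly one element.

The numbers of elements and of triples can be made equal by adding unused elements or repeating triples. Write c_j = {π_1(j), π_2(j), π_3(j)}, and set π_ρ(∞) = ∞ for ρ = 1, 2, 3.

A *selector* is the usual ladder encoding of "at most one". It has features x_1, …, x_N and g_1, …, g_N, with the hard constraints x_m → g_m, g_m → g_{m+1} and g_m → (x_{m+1} = 0). These have 2N+1 solutions, in each of which at most one x_m is on. The *value* of the selector is that m, or ∞ if there is none. A finite value determines the whole setting.

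*The base.* Take four selectors x⁰, x¹, x², x³. For each ρ = 1, 2, 3, take two single-chain polls, with the votes in (22). A voter with index m votes on the mth feature of the chain. Each poll ends with a default vote for 1.

(22) a. First poll: x^ρ_m votes for 1 at time m, and x⁰_j votes for 0 at time π_ρ(j) + 1/2.
  b. Second poll: x⁰_j votes for 1 at time π_ρ(j), and x^ρ_m votes for 0 at time m + 1/2.

Add features d_1, …, d_N, with the hard constraints \*[x^ρ_m=1, d_m=1] for ρ = 1, 2, 3, and with the constraints G_m = \*[d_m=0].

Let K be the set of the (2N+1)⁴ base settings in which the selectors satisfy their hard constraints, each poll follows its earliest active vote, and d_m is off exactly when one of x¹_m, x²_m, x³_m is on.

Say that κ ∈ K *passes* if all six polls have value 1. If x⁰ has value j, this happens exactly when each x^ρ has value π_ρ(j). For finite j, let κ_j be the unique passing setting with that value. In it, d_m is off exactly for m ∈ c_j.

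Let κ_∅ be the member of K with all selector features off. It passes and violates no base markedness constraint. Let κ_∅^m be κ_∅ with d_m turned off. Its only base markedness violation is of G_m.

*The rest of the constraint set.* Add a fifth selector, with features a_0, …, a_N in the role of the x's and b_0, …, b_N in the role of the g's. Add the constraints (23).

(23) a. Hard: if the first feature of a poll is off, then a_0 is on.
  b. Hard: \*[d_m=1, a_m=1], for m ≥ 1.
  c. M_m = \*[a_m=0] for m ≥ 1, and M_∗ = \*[b_N=1].

Arrange the features in columns by index. Each column has at most 17 features, and every constraint stays within a column or joins adjacent ones. So the constraint set is k-narrow for a fixed k. It depends only on N, because the triples affect only the times of the votes.

Let A_m be the setting of the fifth selector with a_m on. Let E be the setting with everything off. For 0 ≤ l ≤ N, let E_l be the setting with exactly b_l, …, b_N on. The data set D consists of the segments (24), and has polynomial size.

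(24) a. (κ, A_0), for every κ ∈ K;
  b. (κ_j, A_m), for every j and every m ∈ c_j;
  c. (κ, E), for every κ ∈ K in which all four selectors have value ∞.

**Lemma 7.** *If (21) has a solution, then D is the inventory of some ranking. Conversely, if D is the inventory of R, then T = {m ≥ 1 : M_m ≫ F_{a_m}} solves (21).*

*Proof.* Given a solution T, use the ranking (25).

(25) {hard} ≫ {IDENT for the four base selectors} ≫ (votes, by time) ≫ {all G_m} ≫ F_{a_0} ≫ {F_{a_m} : m ≥ 1, m ∉ T} ≫ {M_m : m ∈ T} ≫ M_∗ ≫ {the rest}

Every base setting is compatible with A_0. So after the G_m, the sieve has one block for each κ ∈ K.

If κ does not pass, its block contains only A_0. If it passes, F_{a_0} splits off A_0. In the block of κ_j, the next IDENT constraints split off A_m for the two elements of c_j ∖ T. The constraint M_m for the third element then selects A_m from what remains. In a passing block with all values ∞, only E and the E_l remain, and M_∗ selects E. So the inventory is D.

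Conversely, let D be the inventory of R. Then any segment outside D is beaten by its optimal candidate, which lies in D. The argument has three steps.

*First step: M_∗ ≫ F_{b_l} for every l.* The segment y = (κ_∅, E_l) is not in D. The only markedness constraints it violates are the M_m and M_∗. Its optimal candidate z must satisfy one of them. So z is of the form (κ, A_m) with m ≥ 1, or of the form (κ, E).

In the first case, z has d_m off and some base selector feature on. The candidate (κ_∅^m, A_m) is then no worse than z on any constraint, and is better on some IDENT constraint. This contradicts optimality. So z = (κ, E). Only M_∗ prefers z to y, while F_{b_l} prefers y. Hence M_∗ ≫ F_{b_l}.

*Second step: T meets each c_j at most once.* Let m ∈ T ∩ c_j. The datum (κ_j, A_m) is not beaten by (κ_j, E). So M_∗ is dominated by M_m, by F_{a_m}, or by some F_{b_l}. By the first step and the definition of T, it follows that M_m ≫ M_∗.

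Suppose that m′ is another element of T ∩ c_j, with M_m ≫ M_{m′}. Then M_m dominates M_{m′}, F_{a_m}, F_{a_{m′}} and all the F_{b_l}. So (κ_j, A_m) beats the datum (κ_j, A_{m′}), a contradiction.

*Third step: T meets each c_j.* The segment (κ_j, E) is beaten by some (κ, u) ∈ D. The deciding constraint is not a base constraint, for then (κ, A_0) would beat the datum (κ_j, A_0). So it is some M_m, and u = A_m. It dominates F_{a_m}, M_∗ and F_{b_l} for all l ≥ m. In particular, m ∈ T.

Suppose m ∉ c_j. Then d_m is on in κ_j and off in κ, so M_m also dominates G_m and F_{d_m}. But then (κ_∅^m, A_m) beats the datum (κ_∅, E). Hence m ∈ c_j. □

To decide (21), solve the Restrictiveness problem for D, read T off the resulting ranking, and check whether T is a solution. If (21) has a solution, then D is itself a consistent inventory. It is then the only minimal one, so the check succeeds by Lemma 7. If (21) has no solution, the check fails. This proves the first half of Claim 4.

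For the second half, simplify the construction. Keep only the features x⁰_1, …, x⁰_N, d_1, …, d_N and a_0, …, a_N, with the constraints G_m and M_m. Use hard constraints \*[u=1, v=1] for the following pairs:

- any two x⁰'s;
- any two a's;
- x⁰_j and d_m, when m ∈ c_j;
- d_m and a_m.

Every implication now leads from a value 1 to a value 0, so the constraint set is 1-shallow. Let K consist of κ_∅ and the κ_j, restricted to these features. Define D by (24), with κ = κ_∅ in (24c). The ranking (25) and the second and third steps of Lemma 7 then apply with the votes, the b_l and M_∗ omitted. The first step is not needed. □

### 5.4. Proof of Claim 5

I first show how to decide whether L(R) = A, given a ranking R and a regular set A of words. For an IDENT constraint F, let S_F consist of its feature and the features whose IDENT constraints are above it. Consider the conditions (26).

(26) a. A contains a word of every positive length.
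  b. No word of A is beaten.
  c. For each IDENT constraint F, if y ∈ A and z ties with y on all constraints above F, then some word of A agrees with z on S_F.

Condition (26a) is decidable for regular sets. The words that agree on S_F with no word of A form a regular set. So (26b) and (26c) both say that certain rows do not occur in certain regular sets of pairs, and they are decidable by Lemma 4.

If A = L(R), the conditions hold by Lemma 3, since every block of the sieve contains a licit word.

Conversely, assume the conditions. By (26b), the words of A survive every stage of the sieve. Every block then contains a word of A. This holds initially by (26a), it is preserved at markedness constraints because words of A survive, and it is preserved at IDENT constraints by (26c). The final blocks are singletons, so A = L(R).

The algorithm lists the finitely many consistent rankings. It runs the procedure (27) for all of them in parallel, and returns the first ranking R for which the procedure finishes.

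(27) a. Enumerate finite automata until one accepts a set A equal to L(R).
  b. For each consistent ranking R′, decide by Lemma 4 whether A ⊆ L(R′). If not, search for a word in L(R′) ∖ A.

If (27) finishes, then no consistent language is a proper subset of L(R), so R is a solution. If R is a solution with a regular language, then (27a) finishes. Each consistent language then either equals A or contains a word outside A, so (27b) finishes too. □
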